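# The minimax exponent for a mean with nonresponse under single index models of growing dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Single index models are used to free imputation from the curse of dimensionality. We determine how many covariates such a model can carry. The link is unknown and nondegenerate, with Hölder smoothness $s>1$, and the errors are subexponential. The $d=\lfloor n^\alpha\rfloor$ covariates, $0<\alpha<1$, have an unknown, well-conditioned log-concave distribution. Responses are missing at random, with a response probability that is bounded away from zero and has Hölder smoothness $\kappa\ge0$. Here $\kappa=0$ means no smoothness, and for $\kappa>1$ the covariate density must also be smooth and strongly log-concave. Put $\lambda=s+\max(1,\kappa)$. Over such classes, with sufficiently large constants, the minimax rate for the mean is $n^{-\min\{1,\lambda(1-\alpha)\}/2+o(1)}$. Asymptotically exact root-$n$ confidence intervals exist if $\alpha<1-1/\lambda$, and no estimator is uniformly root-$n$ consistent if $\alpha>1-1/\lambda$. Neither sparsity nor a parametric response model is assumed. The estimator is a theoretical construction and is not computationally practical.

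**KEYWORDS** Curse of dimensionality; imputation; minimax rate; missing at random; single index model

## 1. Introduction

Let $y_i$ be a study variable, $x_i\in\mathbb R^d$ a covariate vector and $a_i$ a response indicator for unit $i=1,\dots,n$. We always see $(x_i,a_i)$, and we see $y_i$ only when $a_i=1$. The triples are independent copies of $(x,y,a)$, as in one imputation class of an equal-probability sample from a superpopulation. The target is $\theta=E(y)$, and $\pi(x)=P(a=1\mid x)$ is the response probability.

Nearest neighbour imputation (NNI) is well understood for $d=1$ (Chen & Shao, 2000; Shao & Wang, 2008). For multivariate $x$, Shao and Wang (2019) assume a single index model, leave $\pi$ unmodelled, and match on an estimated index. Their theory keeps $d$ fixed, as does that of Yang and Kim (2017) for predictive mean matching. It therefore leaves open how far the model removes the curse of dimensionality.

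We answer this question under a quantitative form of their model. Fix $B\ge1$. Let $\mathcal C^s$ consist of the functions $\psi$ on $\mathbb R$ with $|\psi(0)|\le B$ and $|\psi^{(k)}|\le B$ for $1\le k<s$, whose derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$.

(A1) $y=\mu(\beta'x)+\varepsilon$ for an unknown unit vector $\beta$ and an unknown $\mu\in\mathcal C^s$, $s>1$. Also $E(\varepsilon\mid x)=0$, $E(e^{|\varepsilon|/B}\mid x)\le2$ and $\operatorname{var}\mu(\beta'x)\ge1/B$.

An example shows the difficulty. Take $x\sim N(0,I)$, $\mu(u)=u$ and $\pi(x)=p(\beta'x)$ with $p$ smooth and increasing. NNI along a fixed direction $\gamma$, at angle $\phi$ to $\beta$, estimates $E\{E(y\mid\gamma'x,a=1)\}$. Gaussian integration by parts shows that this equals
$$\theta+\sin^2\!\phi\;E\left[\frac{E\{p'(\beta'x)\mid\gamma'x\}}{E\{p(\beta'x)\mid\gamma'x\}}\right].$$
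An angle of the usual order $(d/n)^{1/2}$ thus gives a bias of order $d/n$, which is too large once $d$ exceeds $n^{1/2}$.

The model itself allows more. Under (A1) and assumptions (A2)–(A4) below, which concern the response mechanism and a log-concave covariate distribution, the minimax rate for large $B$ is
$$n^{-1/2}+(d/n)^{\lambda/2},\qquad\lambda=s+\max(1,\kappa),$$
up to an arbitrarily small power of $n$ in the second term. Here $\kappa$ is the smoothness of $\pi$. With no smoothness of $\pi$, the critical dimension for root-$n$ inference is $n^{s/(s+1)}$. Assuming a Lipschitz $\pi$ does not improve this exponent. If the covariate density is smooth, each further derivative of $\pi$ is worth as much as a derivative of the link. This holds although $\pi$ is a nonparametric function of $d$ variables and is never estimated.

Earlier work on growing dimension treats different models. Athey, Imbens, and Wager (2018) leave $\pi$ unrestricted in a linear model with sparsity below $n^{1/2}$, and Meza (2025) extends their approach to nonlinear and single index outcome models fitted by penalisation. Lin, Su, Mou, Ding, and Wainwright (2024) reach $d\approx n^{2/3}$ by jackknifing parametric estimating equations. For a known $s$-smooth functional of a $d$-dimensional parameter, the benchmark rate is $n^{-1/2}+(d/n)^{s/2}$ (Koltchinskii & Zhilova, 2021; Koltchinskii & Li, 2023); see also Chang and Kuchibhotla (2026). In our problem the link, the covariate distribution and $\pi$ are all unknown. We know of no earlier matching bounds for it.

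Several ingredients are borrowed. Independent estimates are used in the factors of a Taylor term by Koltchinskii and Li (2023), and our recursion resembles multilevel Picard iteration (E, Hutzenthaler, Jentzen, & Kruse, 2019). The balancing weights follow Zubizarreta (2015) and Hirshberg and Wager (2021). The product form of a spline bias is as in Newey and Robins (2018). The lower bound combines joint perturbations of $\pi$ and the regression (Robins, Tchetgen Tchetgen, Li, & van der Vaart, 2009) with oscillation along a hidden direction (Song, Zadik, & Bruna, 2021).

Section 2 constructs the estimator and proves the upper bound. Section 3 proves the lower bound.

## 2. Method and theory

The remaining assumptions are as follows.

(A2) $P(a=1\mid x,y)=\pi(x)\ge1/B$.

(A3) $x$ has a log-concave density, with $E(e'x)^2\le B$ and $\operatorname{var}(e'x)\ge1/B$ for all unit vectors $e$.

(A4) If $\kappa>0$, then $u\mapsto\pi(x+ue)$ is in $\mathcal C^\kappa$ for every $x$ and unit $e$. If $\kappa>1$, then in addition $x$ has density $e^{-V}$, where $V$ is smooth, $\nabla^2V\succeq I/B$, and the directional derivatives satisfy $|\partial_e^kV|\le B$ for unit $e$ and $2\le k\le\lceil\kappa\rceil$.

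Assumption (A4) is empty when $\kappa=0$. The constants $s,\kappa,B$ are treated as known. Fix $\alpha\in[1/2,1)$ and let $2\le d\le n^\alpha$. For a small fixed $\eta>0$, put
$$\ell=\log^2n,\quad D=\max(d,n^{1/2}),\quad\delta=(D/n)^{1/2},\quad h=n^\eta\delta,$$
$$s_0=\min(1,s-1),\quad q=\lceil(s+\kappa+3)/\eta\rceil .$$
Split the sample into $\lceil\log n\rceil$ folds of size $m=\lfloor n/\lceil\log n\rceil\rfloor$, and write $\mathbb P_m$ for an average over one fold. Steps 1–3 use a bounded number of folds, each only once.

**Step 1 (pilot).** Let $[u]$ be $u$ truncated to $[-\ell,\ell]$, and let $\mathcal F=\{\psi([e'x]):\psi\in\mathcal C^s,|e|=1\}$. On a unit interval, a Hölder ball has metric entropy $O(\omega^{-1/s})$ at radius $\omega$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Since $s>1$, $\mathcal F$ contains an $n^{-1/2}\ell^{-1}$-net, in the supremum norm on $\{|x|\le n\}$, with at most $\exp(CD\log n)$ elements.

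Let $\hat\mu([\gamma'x])$ be the least squares fit from this net to the respondents of one fold, and put $t=\gamma'x$. Let $b$ be the convolution of $\hat\mu'$ with a smooth, compactly supported probability kernel of bandwidth $n^{-\eta/s_0}$.

**Step 2 (splines).** In a second fold, let $t_-$ and $t_+$ be the sample quantiles of $t$ of orders $n^{-2/3}$ and $1-n^{-2/3}$. Put $\mathcal T=\{x:t_-\le t\le t_+\}$. Divide $[t_-,t_+]$ into the fewest equal cells $I_1,\dots,I_J$ of length at most $h$. Let $\mathcal G$ be the space of splines of degree $q$ on these cells with $q-1$ continuous derivatives, set to zero outside $[t_-,t_+]$. For $g\in\mathcal G$ and $\mathbf v=(v_1,\dots,v_q)$, define
$$F(g,\mathbf v)(x)=\sum_{k=0}^q\frac{g^{(k)}(t)}{k!}\prod_{l=1}^kv_l'x .$$
If all $v_l$ equal $v$, this is a Taylor expansion of $g(t+v'x)$.

The working parameter is $\xi=(g,u)\in\mathcal G\times\gamma^\perp$. Fix a basis of this space and define the vector $z_{\mathbf v}(x)$ by
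$$\xi'z_{\mathbf v}=F(g,\mathbf v)+1_{\mathcal T}\,b(t)\,u'x .$$
Write $z=z_{\mathbf 0}$. On a third fold, compute $\hat\Sigma=\mathbb P_m(azz')$ and $\bar z=\mathbb P_mz$. The estimator will not depend on the basis.

**Step 3 (recursion).** The estimate of level $0$ is $(\hat g,0)$, where $\hat g\in\mathcal G$ is a best uniform approximation to $\hat\mu$ on $[t_-,t_+]$. To obtain level $k+1$, take estimates $(g_l,v_l)$, $l=0,\dots,2q$, of level $k$, built from disjoint sets of new folds. Form
$$\tilde F=F\{g_0,(v_1,\dots,v_q)\},\qquad\tilde z=z_{(v_{q+1},\dots,v_{2q})},\tag{1}$$
and, on one more fold, compute
$$\xi^+=(g_0,v_1)+\hat\Sigma^{-1}\mathbb P_m\{a\tilde z(y-\tilde F)\}.\tag{2}$$
The right side is affine in each input, so no estimation error is multiplied by itself. This is what removes the bias of order $d/n$.

**Step 4 (imputation).** Form (1) from $2q+1$ estimates of level $K=\lceil1/\eta\rceil$. Call the unused folds the main folds, and let $\mathbb P_0$ average over them. Define
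$$\hat\theta=\mathbb P_0\{\tilde F+a\rho(y-\tilde F)\},\tag{3}$$
and let $\hat\sigma^2$ be the sample variance of the summands. Thus $\hat\theta$ is the mean of the main folds after each missing value is imputed by $\tilde F(x_i)$ plus a common constant.

If $\kappa>1$, the weights are $\rho=\tilde z'\hat\Sigma^{-1}\bar z$.

If $\kappa\le1$, let $\mathcal H$ consist of $1_{\mathcal T}\mathcal F$ and all $F(g,\mathbf v)$ with $\sup|g|\le n$ and $\max_l|v_l|\le1$. In each main fold, choose $\rho_i\in[0,B]$ to minimise $\mathbb P_m(a\rho^2)$ subject to
$$|\mathbb P_m\{(1-a\rho)H\}|\le\ell\delta\,(\mathbb P_mH^2)^{1/2}+n^{-1/2}/\log n\quad\text{for all }H\in\mathcal H-\mathcal H .\tag{4}$$
Take $\rho=0$ in a fold where this is infeasible. If any other step is undefined, set $\hat\theta=0$.

**Theorem 1:** *Fix $s>1$, $\kappa\ge0$, $B$, $\alpha\in[1/2,1)$ and $\epsilon>0$, and let $\eta$ be sufficiently small. Along every sequence of distributions satisfying* (A1)–(A4) *with $2\le d\le n^\alpha$,*
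$$\hat\theta-\theta=O_p\{n^{-1/2}+n^\epsilon(d/n)^{\lambda/2}\}.$$
*If $\alpha<1-1/\lambda$, then also $\hat\sigma=O_p(1)$ and $\sqrt n(\hat\theta-\theta)/\hat\sigma\to_dN(0,1)$.*

As the sequence is arbitrary, the conclusions are uniform over the class.

**Proof of Theorem 1:** If $\alpha<1-1/\lambda$, first decrease $\epsilon$ so that $2\epsilon<\lambda(1-\alpha)-1$. Put $A=\lambda+\lceil\lambda\rceil/s_0$ and require $A\eta<\min\{\epsilon,s_0(1-\alpha)/24\}$. Then
$$h^s\le\delta,\qquad h^{s_0}\le n^{-\eta},\qquad\max(\delta,n^{-1/24})\le n^{-2\eta},\qquad n^{A\eta}\delta^\lambda\le\delta .$$

Constants $c,C$ depend only on $s,\kappa,B,\alpha,\eta$. We write $X\lesssim Y$ for $X\le C(\log n)^CY$, with probability tending to one if $X$ is random. The symbol $P$ also denotes expectation over a new observation, $\|\cdot\|$ is the $L^2(P)$ norm or an operator norm, and $f=\mu(\beta'x)$. Once a property of Steps 1–2 is established, we condition on their folds and assume that it holds.

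We use two standard results.

- Marginals of log-concave densities are log-concave. Under (A3), each $e'x$ has exponential tails and satisfies $\operatorname{var}\psi(e'x)\le CE\psi'(e'x)^2$. Its density $\varphi$ and distribution function $\Phi$ satisfy $c\min(\Phi,1-\Phi)\le\varphi\le C$. Each planar marginal has density at least $c$ on the disc of radius $c$ about its mean (Bobkov, 1999; Lovász & Vempala, 2007).
- If $EXX'=I$ and $\dim X\le m$, then $E\|\mathbb P_mXX'-I\|\le C(\log m/m)^{1/2}(E|X|^{\log m})^{1/\log m}$, provided that the bound is below one (Rudelson, 1999).

*Part 1: the pilot.* We first prove the following fact.

(D) If $\psi\in\mathcal C^s$ and $\operatorname{var}\psi(e'x)\ge1/(2B)$, then every two-dimensional subspace containing $e$ contains a disc of radius $c$ on which both the marginal density of $x$ and $|\psi'(e'\cdot)|$ are at least $c$.

The variance inequality and $|\psi'|\le B$ give $P\{|\psi'(e'x)|\ge c\}\ge c$. The set where the projection of $x$ is large, or has small density, has lower probability than this for suitable constants. So there is a point of bounded norm at which the density and $|\psi'|$ are both bounded below. By log-concavity, the density is bounded below on the convex hull of this point and the central disc. Shrink that disc towards the point by a fixed factor and use the Hölder continuity of $\psi'$. This proves (D).

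A function whose derivative in a fixed direction has absolute value at least $L$ throughout such a disc has norm at least $cL$, as is seen by integrating along chords.

Let $f^\flat=\mu([\beta'x])$. With probability tending to one, $f^\flat=f$ on the sample. For $f_1$ in the net, the excess loss $Q=a\{(f_1-f^\flat)^2-2\varepsilon(f_1-f^\flat)\}$ satisfies $P|Q|^k\le k!(C\ell^2)^{k-1}PQ$ for $k\ge2$. Bernstein's inequality and a union bound give
$$|\mathbb P_mQ-PQ|\le PQ/2+C\ell^2D\log n/m$$
over the whole net. With (A2), this yields $\|\hat\mu([t])-f\|\lesssim\delta$.

Apply (D) to $\mu$ in the span of $\beta$ and $\gamma$, and differentiate $\hat\mu([t])-f$ perpendicularly to $\gamma$. This gives $\sin\angle(\beta,\gamma)\lesssim\delta$. Reflecting $\beta$ and $\mu$ if necessary, assume $\beta'\gamma>0$, and put
$$v_*=\beta/(\beta'\gamma)-\gamma,\qquad\nu(u)=\mu(\beta'\gamma\,u),\qquad U=t+v_*'x .$$
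Then $v_*\perp\gamma$, $|v_*|\lesssim\delta$, $\nu\in\mathcal C^s$, $f=\nu(U)$ and $\|f-\nu(t)\|\lesssim\delta$.

*Part 2: the cells.* Each tail outside $[t_-,t_+]$ has probability of order $n^{-2/3}$. Hence $|t_\pm|\le C\log n$ and $J\le D$, and the density $\varphi$ of $t$ is at least $cn^{-2/3}$ on $[t_-,t_+]$. The cell probabilities $p_j$ therefore satisfy
$$p_j\ge cn^{-11/12},\qquad 1/(mp_j)\lesssim n^{-4\eta}.\tag{5}$$

Let $\|\cdot\|_j$ and $\|\cdot\|_{j,4}$ be the $L^2$ and $L^4$ norms given $t\in I_j$. On $[t_-,t_+]$, $\log\varphi$ is concave with oscillation $O(\log n)$. So $\varphi$ is at least $e^{-1}\sup_{I_j}\varphi$ on a subinterval of $I_j$ of length $ch/\log n$. Equivalence of norms on polynomials gives the first bound below, and truncating $v'x$ at $\ell|v|$ gives the second. For $g\in\mathcal G$ and fixed $k$,
$$\sup_{I_j}|g^{(k)}|\lesssim h^{-k}\|g\|_j,\qquad P(|v'x|^k\mid t\in I_j)\lesssim|v|^k.\tag{6}$$
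Consequently
$$\|F(g,\mathbf v)-g(t)\|_{j,4}\lesssim\|g\|_j\,\frac{|v_1|}h\prod_{l=2}^q\Big(1+\frac{|v_l|}h\Big).\tag{7}$$

*Part 3: the target of the recursion.* Continue the knots, with the same spacing, over an interval $R$ with $[-\ell,\ell]\subset R\subset[-2\ell,2\ell]$. For a spline $G$ on $R$, define $F(G,\mathbf v)$ by restriction. Put $\mathbf v_*=(v_*,\dots,v_*)$ and $\mathcal T'=\mathcal T\cap\{|v_*'x|\le\ell|v_*|\}$. The set $\mathcal T\setminus\mathcal T'$ has probability below every power of $n$, so it is negligible in all expectations below. Since $G^{(q-1)}$ is Lipschitz, Taylor's theorem gives
$$|F(G,\mathbf v_*)-G(U)|\le C(\ell|v_*|/h)^q\sup|G|\le n^{-2}h^s\sup|G|\quad\text{on }\mathcal T'.\tag{8}$$

Put $\zeta=h^s$ if $\kappa\le1$, and $\zeta=n^{A\eta}\delta^\lambda+n^{-2/3}$ if $\kappa>1$. We construct a spline $G_*$ on $R$ such that, with $r=1_{\mathcal T}f-F(G_*,\mathbf v_*)$,
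$$\sup_R|G_*-\nu|\lesssim h^s,\qquad\sup_{\mathcal T'}|r|\lesssim h^s.\tag{9}$$
For $\kappa>1$ it will also satisfy, for all $g\in\mathcal G$ and unit $u$,
$$P\{aF(g,\mathbf v_*)r\}=0,\qquad|Pr|+|P\{ab(t)u'x\,r\}|\lesssim\zeta.\tag{10}$$

Some spline $G^\circ$ is within $Ch^s$ of $\nu$ (de Boor, 2001). By (8), it and its residual $r^\circ$ satisfy (9). This settles the case $\kappa\le1$, so let $\kappa>1$.

Given $e'x=w$, the law of $x$ is strongly log-concave. Lipschitz functions therefore have uniformly sub-Gaussian deviations from their conditional means (Bakry, Gentil, & Ledoux, 2014). Also
$$\frac d{dw}E(H\mid e'x=w)=E(\partial_eH\mid e'x=w)-\operatorname{cov}(H,\partial_eV\mid e'x=w).\tag{11}$$
If $H$ is $\partial_eV$ or a unit linear form, then (11) and $EH$ are bounded. So each conditional moment of $H$ is $\lesssim1$ for $|w|\le3\ell$. In particular $|(\log\varphi)'|=|E(\partial_\gamma V\mid t)|\lesssim1$ there.

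Let $N_k$ be the B-splines that are not identically zero on $[t_-,t_+]$, and let $w_k=P(\mathcal T\cap\{N_k(t)\ne0\})$. Choose $G_*=G^\circ+\sum_kc_kN_k$ to minimise $P(ar^2)$. This gives the equality in (10).

The Gram matrix of the functions $aF(N_k,\mathbf v_*)/w_k^{1/2}$ has bandwidth $q$. Its spectrum lies in $[c,C]$, by (A2), (7), the local linear independence of B-splines, and the fact that $\log\varphi$ varies by $o(1)$ on a cell. The inverse of such a matrix has entries at most $C\varrho^{|k-l|}$ for a constant $\varrho<1$ (Demko, Moss, & Smith, 1984). Moreover $|P\{aF(N_l,\mathbf v_*)r^\circ\}|\lesssim w_lh^s$ and $w_l/w_k\le Ce^{o(1)|k-l|}$. Hence
$$|c_k|\lesssim h^s\sum_l\varrho^{|k-l|}(w_l/w_k)^{1/2}\lesssim h^s,$$
which proves (9).

Now let $H=1$ or $H=\pi b(t)u'x$, and put $m_H(U)=E(H\mid U)/E(\pi\mid U)$. Then $|m_H|\lesssim1$ on $R$. Let $k=\lceil\kappa\rceil$, and smooth $\pi$ along $\beta$ with a kernel of order $k$ and bandwidth $h$. This changes $\pi$ by $O(h^\kappa)$ and $m_H$ by $\lesssim h^\kappa$. The smoothed $\pi$ has bounded derivatives below order $k$, and its $k$th derivative is $O(h^{\kappa-k})$.

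By repeated use of (11), the modified $m_H$ has $k$th derivative $\lesssim n^{k\eta/s_0}h^{\kappa-k}$ on $R$. The best uniform spline approximation $G_H$ to $m_H$ therefore satisfies
$$\sup_R|m_H-G_H|\lesssim n^{k\eta/s_0}h^\kappa,\qquad\sup_R|G_H|\lesssim1.$$
By the equality in (10), $P(Hr)=P[\{H-\pi F(G_H,\mathbf v_*)\}r]$. By (8) and $P(\mathcal T^c)=O(n^{-2/3})$, this differs by $\lesssim n^{-2/3}$ from
$$P[1_R(U)\{H-\pi G_H(U)\}(\nu-G_*)(U)]=P[1_R(U)\,\pi\,(m_H-G_H)(U)\,(\nu-G_*)(U)].$$
The last expression is $\lesssim n^{k\eta/s_0}h^{s+\kappa}$ in absolute value. This completes the proof of (10).

*Part 4: the linear part.* Let $g_*\in\mathcal G$ be the restriction of $G_*$, and put $\xi_*=(g_*,v_*)$ and $z_*=z_{\mathbf v_*}$. Comparing $g_*$ on each cell with a Taylor polynomial of $\nu$ gives
$$|g_*|\lesssim1,\qquad|g_*'-\nu'|\lesssim h^{s_0},\qquad|g_*^{(k)}|\lesssim h^{1+s_0-k}\quad(k\ge2).\tag{12}$$
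In the same way $|\hat g'-\hat\mu'|\le Ch^{s_0}$. Also $|b-\hat\mu'|\le Cn^{-\eta}$, and $\|\hat g-g_*\|\lesssim\delta$ by Part 1. So $\sup_{I_j}|b-g_*'|\lesssim n^{-\eta}+\|\hat g-g_*\|_j/h$, and (6) yields
$$\|1_{\mathcal T}(b-g_*')(t)\,u'x\|\lesssim n^{-\eta}|u|.\tag{13}$$

For $u\perp\gamma$, applying (D) to $\nu$ gives $\|g(t)+\nu'(t)u'x\|\ge c|u|$. By (12) and (13), replacing $\nu'$ by $1_{\mathcal T}b$ changes this norm by $o(|u|)$. The triangle inequality and (A2) then show that $\{Pa(\xi'z)^2\}^{1/2}$ is within constant factors of $\|g\|+|u|$.

Choose the basis so that $P(azz')=I$. By (6), $|z|\lesssim\max_jp_j^{-1/2}+|x|$. Rudelson's inequality, (5) and Markov's inequality give
$$\|\hat\Sigma^{-1}-I\|\lesssim n^{-\eta},\qquad|Pz|\le C,\qquad|\bar z-Pz|\lesssim\delta.\tag{14}$$
Finally $|P(az_*r)|\lesssim\zeta$, by (7) and (9) if $\kappa\le1$, and by (10) if $\kappa>1$.

*Part 5: the recursion.* For an estimate $\xi$ of level $k$, define
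$$S_k^2=E|\xi-\xi_*|^2,\qquad W_k^2=\sup_{|e|=1}E\{e'(\xi-\xi_*)\}^2 .$$
We show that $S_k\lesssim\delta$ at every level, while $W_k$ contracts. Initially $W_0\le S_0\lesssim\delta$.

Assume $S_k\lesssim\delta$. Put $\Delta_0=(g_0-g_*,0)$ and $\Delta_l=(0,v_l-v_*)$ for $l\ge1$. These vectors are independent. If a random matrix $M$ is independent of $\Delta_l$, conditioning on $M$ gives, for unit $e$,
$$E|M\Delta_l|^2\le CE\|M\|^2S_k^2,\qquad E(e'M\Delta_l)^2\le CE\|M\|^2W_k^2.\tag{15}$$

Replace the arguments of $\tilde F$ by their targets one at a time. This gives $\tilde F-F(g_*,\mathbf v_*)=\sum_{l=0}^qA_l\Delta_l$, where $A_0(g,0)=F\{g,(v_1,\dots,v_q)\}$ and
$$A_l(0,u)=u'x\sum_{i=l}^q\frac{g_*^{(i)}(t)}{i!}(v_*'x)^{l-1}\prod_{l<j\le i}v_j'x\qquad(l\ge1).\tag{16}$$
Each $A_l$ is independent of $\Delta_l$. Let $A_l^\circ\Delta=A_l\Delta-\Delta'z$ for $l=0,1$, and $A_l^\circ=A_l$ otherwise.

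Regard these as maps into $L^2(P)$. By (6), (12) and (13), $\|A_l^\circ\|\lesssim n^{-\eta}\prod_{l<j\le q}(1+|v_j|/h)$ for $l\ge1$, and (7) bounds $A_0^\circ$. Independence therefore gives $E\|A_l^\circ\|^2\lesssim n^{-2\eta}$ for all $l$.

On $\mathcal T$ we have $f-\tilde F=r-\sum_lA_l\Delta_l$. We claim that
$$P\{a\tilde z(y-\tilde F)\}=-(\Delta_0+\Delta_1)+\sum_{l=0}^{2q}M_l\Delta_l+P(az_*r),\tag{17}$$
where $M_l$ is independent of $\Delta_l$ and $E\|M_l\|^2\lesssim n^{-2\eta}$. For $l\le q$, take
$$M_l\Delta=-P\{a(\tilde z-z)A_l\Delta\}-P(azA_l^\circ\Delta),$$
and use (7) and the independence of $\tilde z$ and $A_l$. The terms with $l>q$ come from telescoping $P\{a(\tilde z-z_*)r\}$ as in (16). By (6), they satisfy $\|M_l\|\lesssim h^{-1}\|r\|\prod_{j>l}(1+|v_j|/h)$, and $h^{-1}\|r\|\lesssim n^{-\eta}$. This proves the claim.

It remains to bound $\mathcal E=(\mathbb P_m-P)\{a\tilde z(y-\tilde F)\}$. Let $e=(g_e,u_e)$ be a unit vector. Apply the Cauchy–Schwarz inequality in each cell, then (6), (7) and independence, to obtain
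$$E(e'\mathcal E)^2\lesssim\frac1m\sum_jp_j(\|g_e\|_j^2+|u_e|^2)(1+E\|g_0-g_*\|_j^2).\tag{18}$$
The quadratic form $\xi\mapsto p_j\|g\|_j^2$ has bounded norm and rank at most $q+1$. Hence $E\|g_0-g_*\|_j^2\le CW_k^2/p_j$, and (5) gives
$$E(e'\mathcal E)^2\lesssim n^{-1}+n^{-4\eta}W_k^2.$$
Over an orthonormal basis, $\sum_e(\|g_e\|_j^2+|u_e|^2)\le C(1/p_j+d)$. Summing (18) thus gives $E|\mathcal E|^2\lesssim\delta^2+n^{-4\eta}S_k^2$.

By (2) and (17),
$$\xi^+-\xi_*=(I-\hat\Sigma^{-1})(\Delta_0+\Delta_1)+\hat\Sigma^{-1}\Big\{\sum_lM_l\Delta_l+P(az_*r)+\mathcal E\Big\}.$$
Now (14) and (15) give $S_{k+1}\lesssim\delta$ and $W_{k+1}\lesssim n^{-\eta}W_k+\zeta+n^{-1/2}$. Since $K$ is fixed and $K\eta\ge1$,
$$S_K\lesssim\delta,\qquad W_K\lesssim\zeta+n^{-1/2}.\tag{19}$$

*Part 6: the remainder.* Use the notation of Part 5 for the inputs of Step 4. Put $Z=f-\theta+a\rho\varepsilon$ and $\mathbb D(H)=\mathbb P_0\{(1-a\rho)H\}$. Then
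$$\hat\theta-\theta=\mathbb P_0Z+\mathbb D(\tilde F-f),\qquad\tilde F-f=\sum_{l=0}^qA_l\Delta_l-r-1_{\mathcal T^c}f .$$

First let $\kappa\le1$. On $\{|x|\le n\}$, $\mathcal H$ has an $n^{-1/2}\ell^{-1}$-net with at most $\exp(CD\log n)$ elements. Indeed, $F(g,\mathbf v)$ has $O(D)$ parameters, with range and Lipschitz constant polynomial in $n$.

Given the covariates, the variables $1-a_i/\pi(x_i)$ are independent, centred and bounded by $B$. Take $\rho=1/\pi$ and fix $H$. By Hoeffding's inequality, the left side of (4) exceeds $\ell\delta(\mathbb P_mH^2)^{1/2}$ with probability at most $2\exp(-cD\log^3n)$. A union bound over pairs from the net shows that (4) is feasible in all main folds with probability tending to one. By Jensen's inequality, the chosen weights then satisfy (4) with $\mathbb P_0$ in place of $\mathbb P_m$.

With probability tending to one, the following also hold:

- $|v_l|\le1$ and $|v_l'x_i|\le h$ for all inputs $l$ and all main units $i$;
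- no main unit lies in $\mathcal T\setminus\mathcal T'$ or has $|\beta'x_i|>\ell$;
- $\mathbb P_01(t\in I_j)\le2p_j$ for all $j$, and $\mathbb P_0xx'\preceq CI$.

The last line follows from Chernoff's and Rudelson's inequalities. On this event, $r$ agrees on the main folds with a member of $\mathcal H-\mathcal H$. So (4) and (9) bound $|\mathbb D(r)|$ by $n^{-1/2}/\log n$ plus a term $\lesssim\delta h^s$.

For $\|g\|\le1$ and $|u|\le1$, the functions $A_0(g,0)$ and $A_l(0,u)$ also belong to $\mathcal H-\mathcal H$, because $F$ is affine in each argument. Their empirical norms are $\lesssim1$, by (6) and (12). Thus the linear functional $\mathbb D\circ A_l$ has norm $\lesssim\delta$. It is independent of $\Delta_l$, so Chebyshev's inequality, applied conditionally, gives $|\mathbb D(A_l\Delta_l)|\lesssim\delta W_K$.

Finally, $|\mathbb D(1_{\mathcal T^c}f)|\lesssim n^{-2/3}$. Since $\rho$ is bounded, (19) also gives $\mathbb P_0\{(1-a\rho)^2(\tilde F-f)^2\}=o_p(1)$.

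Next let $\kappa>1$, and put $\hat c=\hat\Sigma^{-1}\bar z$. Given Steps 1–3, $\mathbb D(\tilde F-f)$ is an average of i.i.d. terms. By (17), its conditional mean is
$$(Pz-\hat c)'(\Delta_0+\Delta_1)+\sum_{l\le q}PA_l^\circ\Delta_l+\sum_{l\le2q}\hat c'M_l\Delta_l+\hat c'P(az_*r)-Pr-P(1_{\mathcal T^c}f).$$
By (10), (14) and (15), this is $\lesssim n^{-\eta}W_K+\zeta$ in absolute value.

For the variance, note that $\rho$ and $\tilde F$ are independent. By (6), (7), (9) and (12),
$$E\sum_jp_j\|1-a\rho\|_{j,4}^2\lesssim1,\qquad E\|\tilde F-f\|_{j,4}^2\lesssim\delta^2+W_K^2/p_j.$$
Hence
$$E\,P\{(1-a\rho)^2(\tilde F-f)^2\}\lesssim\delta^2+n^{11/12}W_K^2.\tag{20}$$
The deviation from the conditional mean is therefore $\lesssim n^{-\eta}(n^{-1/2}+W_K)$.

When $D=n^{1/2}$, the quantity $n^{A\eta}\delta^\lambda$ is smaller than $n^{-1/2}$ by a power of $n$. When $D=d$, it is smaller than $n^\epsilon(d/n)^{\lambda/2}$ by a power of $n$. So for every $\kappa$, (19) gives
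$$\mathbb D(\tilde F-f)=o_p\{n^{-1/2}+n^\epsilon(d/n)^{\lambda/2}\}.\tag{21}$$

*Part 7: the leading term.* Given Steps 1–3, the main folds are i.i.d., their number tends to infinity, and they contain $n\{1-o(1)\}$ units. The weights do not use their outcomes. For $\kappa\le1$ the weights are bounded. For $\kappa>1$, (5)–(7) give $P\rho^2\le C$ and $P\rho^4\lesssim n^{11/12}$, with probability tending to one.

In either case, $m^{1/2}\mathbb P_mZ$ has conditional mean zero, variance $\sigma_n^2=E\mathbb P_mZ^2\in[1/B,C]$ and a bounded fourth moment. Also $\mathbb P_mZ^2$ has a bounded second moment. Lyapunov's theorem and Chebyshev's inequality, applied across folds, give
$$\sqrt n\,\mathbb P_0Z/\sigma_n\to_dN(0,1),\qquad\mathbb P_0Z^2-\sigma_n^2=o_p(1).$$
With (21), this proves the rate.

If $\alpha<1-1/\lambda$, then (21) is $o_p(n^{-1/2})$. The summands of (3) also differ from $\theta+Z$ by $o_p(1)$ in empirical norm. For $\kappa>1$ this follows from (20), since now $W_K\lesssim n^{-1/2}$. Hence $\hat\sigma^2-\sigma_n^2=o_p(1)$, and the last assertion follows. ■

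## 3. Lower bound

The exponent in Theorem 1 cannot be improved, even when the covariate distribution is known.

**Theorem 2:** *Fix $s>1$ and $\kappa\ge0$, and let $B$ be sufficiently large. There is $c>0$ such that, for all large $n$, all $2\le d\le n$ and every estimator $T$,*
$$\sup P\left[|T-\theta|\ge c\left\{n^{-1/2}+\Big(\frac d{n\log n}\Big)^{\lambda/2}\right\}\right]\ge\frac13 .$$
*The supremum is over the distributions satisfying* (A1)–(A4) *with $x\sim N(0,I)$ and $y\in\{-1,1\}$.*

**Proof of Theorem 2:** Let $\mu_0(u)=\frac14\sin u$. With $\pi=1/2$, a two-point comparison of $\mu_0$ and $\mu_0+cn^{-1/2}$ gives the first term. That term dominates when $d<n^{1/2}$, so assume $d\ge n^{1/2}$.

Put $k=\max(1,\kappa)$, $\tau=c_1(d/n)^{1/2}$ and $w=\tau/(8\sqrt{\log n})$, where $c_1$ is a small constant. Give $\beta=(\sqrt{1-\tau^2},\tau\omega)$ the prior under which $\omega$ is uniform on the unit sphere of $\mathbb R^{d-1}$. Write $u=\beta'x$, and let $a$ and $y$ be independent given $x$.

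Under $P_{0,\beta}$, take $\pi=1/2$ and link $\mu_0$. Under $P_{1,\beta}$, take
$$\pi=\frac{1+w^k\cos(u/w)}2,\qquad\mu_1(u)=\mu_0(u)+\frac{w^s\cos(u/w)}{1+w^k\cos(u/w)} .$$
Both satisfy (A1)–(A4) for large $B$. The mean is $0$ under $P_{0,\beta}$. Under $P_{1,\beta}$ it is, for large $n$,
$$w^s\left\{E\cos(u/w)-w^kE\frac{\cos^2(u/w)}{1+w^k\cos(u/w)}\right\}\le w^s\{e^{-1/(2w^2)}-w^k/4\}\le-w^\lambda/5 .$$
By Le Cam's method, it suffices to show that the prior mixtures of $P_{0,\beta}^n$ and $P_{1,\beta}^n$, as laws of the observed data, are at total variation distance $o(1)$.

An observation is equivalent to $(x,o)$ with $o=ay\in\{0,\pm1\}$. Let $\Delta_\beta(o,x)$ be the conditional probability of $o$ under $P_{1,\beta}$ minus that under $P_{0,\beta}$. Then
$$\Delta_\beta(0,x)=-\tfrac12w^k\cos(u/w),\qquad\Delta_\beta(\pm1,x)=\tfrac14\cos(u/w)\,[w^k\{1\pm\mu_0(u)\}\pm w^s].$$
Each is a linear combination of complex exponentials in $u$ with frequencies within $1$ of $\pm1/w$. The absolute values of the coefficients sum to at most one.

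For $\beta,\tilde\beta$ in the support of the prior, $|\beta+\tilde\beta|\ge1$. If also $|\beta-\tilde\beta|\ge\tau/2$, the Gaussian characteristic function gives, for large $n$,
$$|E_x\{\Delta_\beta(o,x)\Delta_{\tilde\beta}(o,x)\}|\le\exp[-\{\tau/(2w)-2\}^2/2]\le n^{-4}.\tag{22}$$

Pass from one mixture to the other by changing the law of one observation at a time. At a given step, let $\mathcal O$ denote the other $n-1$ observations. The joint law of $(\beta,\mathcal O)$ is the same before and after the step. Let $\tilde\beta$ be a draw from the posterior of $\beta$, independent of $\beta$ given $\mathcal O$. The total variation distance of the step is
$$\tfrac12\sum_oE\big|E\{\Delta_\beta(o,x)\mid\mathcal O,x\}\big|\le\tfrac32\{n^{-4}+P(|\beta-\tilde\beta|<\tau/2)\}^{1/2},\tag{23}$$
by the Cauchy–Schwarz inequality and (22).

To bound the last probability, let $Q=P_{0,e_1}$, where $e_1$ is the first coordinate vector. Under $Q$, each value of $o$ has conditional probability at least $3/16$. Hence $\chi^2(P_{j,\beta},Q)\le C_0\tau^2$ for $j=0,1$ and an absolute constant $C_0$.

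Suppose that $\mathcal O$ had law $Q^{n-1}$ independently of $\beta$, and that $\tilde\beta$ were generated from $\mathcal O$ by the same rule. The event $|\beta-\tilde\beta|<\tau/2$ would then have the probability of a spherical cap, which is at most $\exp\{-(d-1)(7/8)^2/2\}\le e^{-d/3}$. Changing measure and using the Cauchy–Schwarz inequality gives
$$P(|\beta-\tilde\beta|<\tau/2)\le\{(1+C_0\tau^2)^ne^{-d/3}\}^{1/2}\le e^{-d/12},$$
provided that $C_0c_1^2\le1/6$. Summing (23) over the $n$ steps bounds the distance between the mixtures by $O(n^{-1})$. ■

Take $d=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and let $B$ be large. Under (A1)–(A4), Theorems 1 and 2 show that the minimax exponent is $\min\{1,\lambda(1-\alpha)\}/2$ and that the critical dimension is $n^{1-1/\lambda}$.

The theorems do not determine the subpolynomial factor in the rate, or the behaviour at $\alpha=1-1/\lambda$ itself. The estimator uses an exhaustive search and a very large constant number of folds, so we report no simulations.
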